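\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tM}{\tau_{\mathcal M}}

\begin{document}

\title{Optimism from copied memories in the kinetic theory of decentralized learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An agent can rate its policy by a running average of noisy observations, and for an isolated agent the rating becomes exact as the memory time $\tM$ grows. We ask what a swarm learns in this limit. We work with the homogeneous kinetic equation of decentralized learning, for a scalar memory with white observation noise, and we neither linearize the teaching rule nor close moments. Suppose that students copy their teacher's memory, that there are no mutations, and that the reward is concave with bounded first and second derivatives. We prove that the swarm then maximizes an explicit optimistic index in place of the reward, up to an error $O(1/\tM)$. For sharp teaching the index tends to an upper confidence bound. The worst policy can win while the agents report a reward that no policy delivers. With uniformly mixing mutations of fixed strength, long memory suppresses policy learning altogether, in time average. If students keep their own memory, with a linear reward and no mutations, the best policy is recovered.
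\end{abstract}

\maketitle

Robots in a swarm can improve without a central controller by comparing scores and copying the controllers of more successful neighbors \cite{watson,benzion}. Scores are measured in a fluctuating environment and must be averaged over time. A robot that has just received a new controller has no measurements for it, so it is convenient to hand over the score as well \cite{benzion}.

Jung, Ozawa and Bertin built a kinetic theory of this process \cite{job}. Their agents average observations over a memory time $\tM$, and a student copies both the policy and the memory of its teacher. They take $\tM$ short compared with the time between lessons, and note that copying the memory is then immaterial. Later work adds memory noise and overlapping time scales, and derives an effective reward \cite{jaodb}. Moving targets have also been treated \cite{jb}. These studies obtain their explicit solutions by linearizing the teaching probability and using Gaussian closures.

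There are reasons to expect that noise matters once scores are inherited. Heritable fluctuations raise the growth rate of a population \cite{tanase,heller}, and cloning algorithms use the same mechanism to sample rare trajectories \cite{gkp}. Nonlinear imitation of noisy payoffs can favor an inferior option \cite{schlag}. Brownian particles that copy the better member of a pair form a Fisher--KPP front \cite{gjm}. None of this tells us whether the obvious cure, a longer memory, works.

In this Letter, we determine what is learned as $\tM\to\infty$ at a fixed teaching rate. The rating error of an isolated agent vanishes in this limit, but the bias of the swarm does not. For concave rewards and no mutations, we find the quantity that the swarm maximizes and prove that it governs every solution of the nonlinear kinetic equation with bounded initial memories. To our knowledge, the index and the convergence theorem are both new. The linearized theory gives only the weak-selection limit of the index and can predict the wrong winner. We then consider mutations, and students who keep their own memory. Complete proofs are given in the End Matter (EM) and the Supplemental Material (SM).

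\emph{Agents with noisy memories} -- An agent with policy $P$ observes a scalar signal with mean $g(P)$ and white noise of strength $\Gamma(P)$. This models observations with a negligible correlation time, $\Gamma$ being the time integral of their autocovariance. The memory $M$ is the running average
\begin{equation}\label{eq:mem}
\tM\,dM=[g(P)-M]\,dt+\sqrt{2\Gamma(P)}\,dB,
\end{equation}
where $B$ is a Brownian motion. We write $L_P$ for the generator of this process. For an isolated agent, $M$ has stationary mean $g$ and variance $\Gamma/\tM$. The agent reports the reward $R(M)$, and the true value of its policy is $R(g(P))$.

An agent with memory $m$ meets other agents at rate $\lambda$. If its partner has memory $m'$, it copies the partner's policy and memory with probability
\begin{equation}
p(m',m)=\tfrac12\big(1+\tanh\alpha[R(m')-R(m)]\big).
\end{equation}
In the notation of Ref.~\cite{job}, $\alpha=\alpha_T$ and $\lambda=2\lambda_T\rho$. The product $\lambda\tM$ thus grows with the density, and it already equals 2 for the simulation parameters used there.

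Let $\varphi_0$ be the initial distribution of policies. Write the joint distribution at time $t$ as $\varphi_0(dP)f_P(t,dm)$, and let $F_t(dm)$ be its memory marginal. The mass $n_P(t)$ of $f_P$ is the factor by which policy $P$ has been amplified, so the policy distribution is $\varphi_t=n_P(t)\varphi_0$. Without mutations, the homogeneous kinetic equation is
\begin{equation}\label{eq:kin}
\partial_tf_P=L_P^\dagger f_P+V_tf_P,\qquad
V_t(m)=\lambda\int\tanh\alpha[R(m)-R(m')]\,F_t(dm').
\end{equation}
This is Eq.~(17) of Ref.~\cite{jaodb}, with mean observation $g(P)$ and memory diffusivity $\Gamma(P)/\tM^2$.

We assume the following throughout.
\begin{itemize}
\item The policies form a compact metric space, such as a finite set or a box. The functions $g$ and $\Gamma>0$ are continuous.
\item $R$ is twice continuously differentiable, with $R'$ and $R''$ bounded.
\item $\varphi_0$ has full support, and the initial memories lie in a bounded interval.
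\end{itemize}
The positive constants $C,c$, and the threshold implied by ``large $\tM$'', depend only on $\lambda,\alpha,R,g,\Gamma$. We denote the mean reported reward by $\bar R(t)=\int R\,dF_t$, and long-time averages by $\langle x\rangle=\limsup_{t\to\infty}t^{-1}\int_0^tx(s)\,ds$.

\emph{Kinetic theory at long memory} -- The probability that the observations average to $m$ over a long time $t$ decays as $e^{-tI_P(m)}$, where
\begin{equation}
I_P(m)=\frac{[m-g(P)]^2}{4\Gamma(P)}.
\end{equation}
We define the \emph{optimistic index} of a policy by
\begin{equation}\label{eq:U}
\boxed{\;U(P)=\max_{m:\,I_P(m)<\lambda}\Big[R(m)-\frac1\alpha\artanh\frac{I_P(m)}{\lambda}\Big].\;}
\end{equation}
Substituting $m=g+2z\sqrt{\lambda\Gamma}$ with $|z|<1$ shows that $U$ is continuous. We also set
\begin{equation}\label{eq:gamma}
U_*=\max_PU(P),\qquad
\gamma(P)=\max_m\big\{\lambda\tanh\alpha[R(m)-U_*]-I_P(m)\big\}.
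\end{equation}
None of these quantities depends on $\tM$.

\begin{theorem}\label{th:main}
Let $R$ be concave and $\tM$ large. Every solution of Eq.~\eqref{eq:kin} satisfies
\begin{align}
\big\langle|\bar R-U_*|\big\rangle&\le C/\tM,\label{eq:t1}\\
\limsup_{t\to\infty}\,\sup_P\big|t^{-1}\ln n_P(t)-\gamma(P)\big|&\le C/\tM.\label{eq:t2}
\end{align}
For every $\delta\ge C/\tM$, the fraction of agents with $U(P)\le U_*-\delta$ is at most $e^{-c\delta t}$ at all large times.
\end{theorem}

A heuristic explains the formula. Suppose that almost all agents report the same reward $r$. A lineage of teachers and students can hold its memory at $m$ through a run of lucky observations. Such lineages are lost at rate $I_P(m)$ and gain students at the net rate $\lambda\tanh\alpha[R(m)-r]$. The gain exceeds the loss for some $m$ precisely when $r<U(P)$, which pushes $r$ up to $U_*$. A longer memory makes luck slower to acquire but equally slower to fade, and $\tM$ cancels.

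This argument assumes a steady state. The swarm might instead oscillate, with waves of lucky agents overshooting $U_*$ and favoring other policies. The main step of the proof excludes a persistent overshoot. Because $\tanh$ is concave for positive arguments, an upper bound on the rewards in the swarm bounds the \emph{slope} of $V_t$. A coupling of lineages turns this slope bound into a better bound on the rewards. The improvement can be repeated until the bound reaches $U_*+O(1/\tM)$.

For sharp teaching, the index has the limit
\begin{equation}\label{eq:ucb}
\lim_{\alpha\to\infty}U(P)=\max\big\{R(m):|m-g(P)|\le2\sqrt{\lambda\Gamma(P)}\big\}.
\end{equation}
This is an upper confidence bound of the kind used in bandit algorithms \cite{lai,auer}, although no agent computes one. An average over a time $1/\lambda$ has standard deviation $\sqrt{2\lambda\Gamma}$. The confidence interval is therefore set by the time between two lessons, however long the memory is.

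\emph{Maximizing an observable} -- For the reward $R(m)=m$, used for the light-sensing robots of Ref.~\cite{job}, Eq.~\eqref{eq:U} becomes
\begin{equation}\label{eq:lin}
U=g+\frac{\Phi(b)}{\alpha},\qquad b=\alpha\sqrt{\lambda\Gamma},\qquad
\Phi(b)=\max_{0\le z<1}\,[2bz-\artanh z^2].
\end{equation}
The maximizer solves $z/(1-z^4)=b$. The bonus $\Phi$ is increasing and obeys $0<\Phi(b)\le\min(b^2,2b)$, with $\Phi\sim b^2$ for small $b$ and $\Phi\sim2b$ for large $b$. Hence $U_*>\max g$, and the swarm reports more light than any policy collects. Since $\Phi$ is unbounded, the worst of finitely many policies wins if its observations are noisy enough.

If $\tanh$ is linearized, $n_P$ is proportional to $\E\exp(\lambda\alpha\int_0^tM\,ds)$. This Gaussian integral gives the index $g+\lambda\alpha\Gamma$, the known bonus for heritable noise \cite{tanase}, and amounts to replacing $\Phi(b)$ by $b^2$. One might expect the linearization to become exact at long memory, because typical reward differences between agents then vanish (Lemma~\ref{lem:bal}). Theorem~\ref{th:main} shows that it does not. In the heuristic above, the ancestors of the swarm lead it by a finite amount and feel the saturation of the teaching rule.

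As an example, take three policies with
\[
(\alpha g,b)=(0,\,0.1),\qquad(-0.5,\,1),\qquad(-6,\,3).
\]
The first is the best, and the linearized theory selects the third. The swarm learns the second: the choice $z=0.7$ gives it $\alpha U>0.36$, while the other two have $\alpha U\le0.01$ and $\alpha U\le0$.

\emph{Reaching a target} -- The microswimmers of Ref.~\cite{job} use $R(m)=-(m-V_T)^2$. We continue this function concavely, with bounded derivatives, outside a large interval. If some policy has $g(P)=V_T$, then $U_*=0$, and $U(P)=0$ holds only for such policies. An attainable target is thus learned correctly. Noise does weaken selection near the target, where Eq.~\eqref{eq:gamma} gives, to leading order in $g-V_T$,
\begin{equation}
\gamma(P)\simeq-\frac{\lambda\alpha\,[g(P)-V_T]^2}{1+4\lambda\alpha\Gamma(P)}.
\end{equation}
For any reward, $U(P)>R(g(P))$ whenever $R'(g(P))\ne0$. If no policy attains the target, the swarm therefore overestimates how close it is.

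\emph{Mutations} -- Now let each policy also evolve as an autonomous Markov process, with transition kernel $Q_t$ and stationary law $\varphi_{\rm eq}$. Define its mixing time by
\[
\tau_{\rm mut}=\int_0^\infty d(t)\,dt,\qquad
d(t)=\tfrac12\sup_{P,P'}\|Q_t(P,\cdot)-Q_t(P',\cdot)\|,
\]
where $\|\cdot\|$ is the total variation norm. For diffusion on an interval with reflecting ends, $\varphi_{\rm eq}$ is uniform and $\tau_{\rm mut}\propto1/D_{\rm mut}$.

\begin{theorem}\label{th:mut}
With copied memories, $\tau_{\rm mut}<\infty$ and large $\tM$, every solution satisfies
\begin{equation}
\big\langle\|\varphi_t-\varphi_{\rm eq}\|\big\rangle\le C\,\tau_{\rm mut}/\sqrt{\tM}.
\end{equation}
\end{theorem}

The reward need not be concave here. At fixed mutation strength, a swarm with very long memory has, in time average, the policies of a swarm that never teaches. This resembles the error catastrophe of molecular evolution \cite{eigen}, but it is brought on by improving the memory. To learn anything, $\tau_{\rm mut}$ must grow at least as fast as $\sqrt{\tM}$.

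\emph{Students who keep their memory} -- References~\cite{job,jaodb} also consider students who copy only the policy. Without mutations, the kinetic equation is then
\begin{equation}\label{eq:keep}
\partial_tf_P(dm)=L_P^\dagger f_P(dm)+\lambda F_t(dm)\!\int p(m',m)f_P(dm')-\lambda f_P(dm)\!\int p(m',m)F_t(dm').
\end{equation}

\begin{theorem}\label{th:keep}
Let $R(m)=m$ and $\delta>0$. If $\tM$ is large enough, depending also on $\delta$, every solution of Eq.~\eqref{eq:keep} satisfies
\begin{equation}\label{eq:t3}
\limsup_{t\to\infty}\,\sup_{P,P'}\Big|\frac{\tM}{2\alpha t}\ln\frac{n_P(t)}{n_{P'}(t)}-[g(P)-g(P')]\Big|\le\delta.
\end{equation}
In particular, the fraction of agents with $g(P)\le\max g-3\delta$ decays exponentially.
\end{theorem}

Each memory now blends observations made under many policies, yet the swarm finds the best one. The reason is a conservation law similar to those of heterogeneous voter models \cite{masuda}. If agents are counted with weight $e^{2\alpha R(m)}$, teaching leaves the weighted count of every policy unchanged, so only observations can alter it. For a linear reward, Theorems~\ref{th:main} and \ref{th:keep} thus describe a trade-off. Copying the memory gives selection rates that stay finite as $\tM\to\infty$, with a bias. Keeping it removes the bias, with rates of order $1/\tM$.

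\emph{Conclusion and outlook} -- Longer averaging does not remove the effect of observation noise when memories are copied. For concave rewards and no mutations, the swarm maximizes the index \eqref{eq:U}, which depends on the teaching rate and hence on the density.

Our theorems concern the kinetic equation, in which the number $N$ of agents is sent to infinity first. Lucky lineages are rare, so we expect Eq.~\eqref{eq:U} to require that $\ln N$ grow with $\tM$, with cutoff corrections as for pulled fronts \cite{brunet}. We have not proved a finite-$N$ statement, and our two-sided estimate of $\bar R$ holds only in time average. Vector memories, nonconcave rewards, and the crossover between Theorems~\ref{th:main} and \ref{th:mut} at very rare mutations remain open.

\begin{thebibliography}{99}
\bibitem{watson} R. A. Watson, S. G. Ficici, and J. B. Pollack, Robot. Auton. Syst. \textbf{39}, 1 (2002).
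\bibitem{benzion} M. Y. Ben Zion, J. Fersula, N. Bredeche, and O. Dauchot, Sci. Robot. \textbf{8}, eabo6140 (2023).
\bibitem{job} G. Jung, M. Ozawa, and E. Bertin, Kinetic theory of decentralized learning for smart active matter, Phys. Rev. Lett. \textbf{134}, 248302 (2025), arXiv:2501.03948.
\bibitem{jaodb} G. Jung, J. Asnacios, M. Ozawa, O. Dauchot, and E. Bertin, Theory of collective learning in populations of adaptive agents, arXiv:2607.02171.
\bibitem{jb} G. Jung and E. Bertin, Collective adaptation to time-dependent targets for active Brownian particles, arXiv:2609.15839.
\bibitem{tanase} S. T\u{a}nase-Nicola and P. R. ten Wolde, PLoS Comput. Biol. \textbf{4}, e1000125 (2008).
\bibitem{heller} Y. Heller and A. Robson, Theor. Econ. \textbf{16}, 403 (2021).
\bibitem{gkp} C. Giardin\`a, J. Kurchan, and L. Peliti, Phys. Rev. Lett. \textbf{96}, 120603 (2006).
\bibitem{schlag} K. H. Schlag, J. Econ. Theory \textbf{78}, 130 (1998).
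\bibitem{gjm} P. Groisman, M. Jonckheere, and J. Mart\'inez, arXiv:1904.00082.
\bibitem{lai} T. L. Lai and H. Robbins, Adv. Appl. Math. \textbf{6}, 4 (1985).
\bibitem{auer} P. Auer, N. Cesa-Bianchi, and P. Fischer, Mach. Learn. \textbf{47}, 235 (2002).
\bibitem{eigen} M. Eigen, Naturwissenschaften \textbf{58}, 465 (1971).
\bibitem{masuda} N. Masuda, N. Gibert, and S. Redner, Phys. Rev. E \textbf{82}, 010103(R) (2010).
\bibitem{brunet} \'E. Brunet and B. Derrida, Phys. Rev. E \textbf{56}, 2597 (1997).
\bibitem{djmp} O. Diekmann, P.-E. Jabin, S. Mischler, and B. Perthame, Theor. Popul. Biol. \textbf{67}, 257 (2005).
\bibitem{forien} R. Forien, J. Garnier, and F. Patout, arXiv:2011.05192.
\bibitem{karlin} S. Karlin, \emph{Total Positivity} (Stanford University Press, 1968).
\bibitem{prekopa} A. Pr\'ekopa, Acta Sci. Math. (Szeged) \textbf{34}, 335 (1973).
\bibitem{bl} H. J. Brascamp and E. H. Lieb, J. Funct. Anal. \textbf{22}, 366 (1976).
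\end{thebibliography}

\bigskip
\emph{End Matter} -- Here we fix conventions, show that the rewards in the swarm concentrate, and prove Theorem~\ref{th:mut}.

Replacing $t,\Gamma,R$ by $\lambda t,\lambda\Gamma,\alpha R$ sets $\lambda=\alpha=1$. With the small parameter $\eps=1/(\lambda\tM)$, the generator becomes
\[
L_P=\eps(g-m)\partial_m+\eps^2\Gamma\partial_m^2.
\]
We write $\ell=\sup|R'|$ and $\mu(\psi)=\int\psi\,d\mu$. The constants $C,c$ may change from line to line. The letter $K$ denotes constants that may also depend on $\eps$ and the initial data, but not on $t$ or $P$. ``Eventually'' means for all $t\ge K$.

Solutions are understood in the integral (Duhamel) sense. The teaching term is a bounded bilinear map in total variation, so Picard iteration gives a unique local solution. It is nonnegative, and it conserves the total mass because $\tanh$ is odd. Hence $|V_t|\le1$ and the solution is global. It is given by the Feynman--Kac formula
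\begin{equation}\label{eq:FK}
\int\psi\,df_P(t)=\E\Big[\psi(M_t)\exp\int_0^tV_s(M_s)\,ds\Big],
\end{equation}
where $M$ has generator $L_P$ and initial law $f_P(0)$. With mutations, the same formula holds for the pair process $(P_s,M_s)$. In both cases all exponential moments are finite at finite times, and $|V_t'|\le\ell$, $|V_t''|\le C$.

We measure the spread of rewards by
\[
\Sigma_t=\iint\Delta\tanh\Delta\;F_t(dm)F_t(dm'),\qquad\Delta=R(m)-R(m').
\]

\begin{lemma}\label{lem:bal}
With copied memories, and with or without mutations, $|\bar R|\le C$ eventually, and
\begin{equation}\label{eq:bal}
\langle\Sigma\rangle\le C\eps,\qquad
\sup_m\big|V_t(m)-\tanh[R(m)-\bar R(t)]\big|\le C\Sigma_t.
\end{equation}
\end{lemma}

\begin{proof}
Let $h=\cosh(m/\eps)$. Since $m\tanh(m/\eps)\ge|m|-1$ for $\eps\le1$,
\[
(L_P+1)h=\big[(g-m)\tanh(m/\eps)+\Gamma+1\big]h\le(C-|m|)h\le-h+Ce^{C/\eps}.
\]
Mutations do not act on functions of $m$, so $\frac{d}{dt}F_t(h)\le-F_t(h)+Ce^{C/\eps}$. Jensen's inequality gives $e^{F_t(|m|)/\eps}\le2F_t(h)$. Thus $F_t(|m|)\le C$ and $|\bar R|\le C$ eventually.

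Symmetrizing the teaching term gives
\[
\frac{d\bar R}{dt}=\tfrac12\Sigma_t+(\text{population average of }L_PR).
\]
The last term is eventually at most $C\eps$ in modulus. Averaging over time gives $\langle\Sigma\rangle\le C\eps$.

For the last claim, note that
\[
|\tanh(x-u)-\tanh x+u\tanh'x|\le C\min(u^2,|u|)\le C\ln\cosh u.
\]
Put $x=R(m)-\bar R$ and $u=R(m')-\bar R$, and integrate over $F_t(dm')$. The linear term drops out. By Jensen's inequality and $\ln\cosh\Delta\le\Delta\tanh\Delta$, the integral of $\ln\cosh u$ is at most $\Sigma_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mut}]
Let $\sigma_s$ be the policy marginal of $V_s$ times the joint distribution at time $s$. It has zero mass, and
\[
\|\sigma_s\|\le F_s(|V_s|)\le\iint|\tanh\Delta|\,dF_s\,dF_s\le\sqrt{\Sigma_s}.
\]
Duhamel's formula reads $\varphi_t-\varphi_{\rm eq}=(\varphi_0-\varphi_{\rm eq})Q_t+\int_0^t\sigma_sQ_{t-s}\,ds$. Any measure $\sigma$ of zero mass obeys $\|\sigma Q_t\|\le d(t)\|\sigma\|$. Averaging over time and using the Cauchy--Schwarz inequality, we get
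\[
\langle\|\varphi_t-\varphi_{\rm eq}\|\rangle\le\tau_{\rm mut}\langle\Sigma\rangle^{1/2}\le C\tau_{\rm mut}\sqrt\eps.\qedhere
\]
\end{proof}

\clearpage
\begin{center}\textbf{\large Supplemental Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

Section I proves Theorem~\ref{th:main} and Sec.~II proves Theorem~\ref{th:keep}, with the conventions of the EM. On the slow time $\eps t$, Eq.~\eqref{eq:kin} has the small-variance scaling of adaptive dynamics \cite{djmp}, where ancestral lineages are a familiar tool \cite{forien}. We work with lineages at fixed $\eps$ and do not pass to a Hamilton--Jacobi limit.

Besides standard stochastic calculus, we use two published results.
\begin{itemize}
\item Marginals of log-concave functions are log-concave \cite{prekopa}.
\item A density proportional to a Gaussian of variance $s^2$ times a log-concave function has variance at most $s^2$ \cite{bl}.
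\end{itemize}

\section*{I. Derivations for copied memories}

In this section $R$ is concave and there are no mutations. The stationary law of $L_P$ is the Gaussian $\pi\propto e^{-2I_P/\eps}$, with mean $g$ and variance $\eps\Gamma$.

\subsection*{A. Bounds on the growth of a policy}

\begin{lemma}\label{lem:growth}
For the process started at $y$,
\begin{equation}\label{eq:up}
\E_y\exp\int_0^tI_P(M_s)\,ds\le e^{I_P(y)/\eps+\eps t/2}.
\end{equation}
For every $a$ in a fixed bounded interval,
\begin{equation}\label{eq:low}
\ln n_P(t)\ge\int_0^tV_s(a)\,ds-[I_P(a)+C\eps]\,t-K.
\end{equation}
\end{lemma}

\begin{proof}
The function $h=e^{I_P/\eps}\ge1$ satisfies $L_Ph=(\eps/2-I_P)h$. Therefore $h(M_t)\exp\int_0^t[I_P(M_s)-\eps/2]\,ds$ is a positive local martingale, hence a supermartingale. This gives \eqref{eq:up}.

For \eqref{eq:low}, let $\E^a$ refer to the process with $g$ replaced by $a$ and the same initial law. By Girsanov's theorem, its relative entropy on $[0,t]$ with respect to the original process is $tI_P(a)$. Equation~\eqref{eq:FK} and Jensen's inequality give
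\[
\ln n_P(t)\ge\int_0^t\E^aV_s(M_s)\,ds-tI_P(a).
\]
Given $M_0$, the variable $M_s$ has mean $a+(M_0-a)e^{-\eps s}$ and variance at most $\eps\Gamma$. The bounds on $V'$ and $V''$ then give $\E^aV_s(M_s)\ge V_s(a)-Ke^{-\eps s}-C\eps$.
\end{proof}

\subsection*{B. Comparison of lineages}

\begin{lemma}\label{lem:comp}
Fix $P$. Let $W$ be concave, with $W'$ Lipschitz and $|W'|\le2\ell$. Suppose that $V_s'\le W'$ on $\mathbb R$ for all $s\ge t_0$. For each $t>t_0$ there are random variables $X$ and $Y$ such that $X$ has law $f_P(t)/n_P(t)$ and
\begin{equation}\label{eq:comp}
\E(X-Y)_+\le Ke^{-\eps(t-t_0)},\qquad
\Var Y\le\eps\Gamma,\qquad
\E W(Y)\le\sup_m(W-I_P)+\frac\eps2.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Weighted paths.} For $H=V$ or $H=W$, define
\[
Z^H_s(y)=\E\Big[\exp\int_s^tH_u(M_u)\,du\,\Big|\,M_s=y\Big],\qquad
q^H_s=\eps\,\partial_y\ln Z^H_s.
\]
Since $\partial M_u/\partial y=e^{-\eps(u-s)}$, we have $|q^H_s|\le2\ell$, and $q^H_s$ is Lipschitz in $y$ uniformly in $s$. Weighting paths by $\exp\int H$ and normalizing is a Doob transform. It reweights the initial law by $Z^H$ and changes the dynamics to
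\begin{equation}\label{eq:doob}
dM_s=\eps\big[g-M_s+2\Gamma q^H_s(M_s)\big]ds+\eps\sqrt{2\Gamma}\,dB_s.
\end{equation}

\emph{Ordering of the drifts.} We claim that for $s\ge t_0$,
\begin{equation}\label{eq:order}
q^V_s\le q^W_s,\qquad q^W_s\text{ is nonincreasing in }y.
\end{equation}
Approximate the time integral by Riemann sums of step $\delta$. Then $Z^H_s$ is a pointwise limit of functions obtained from $1$ by alternately multiplying by $e^{\delta H}$ and applying the Gaussian transition operator $\mathcal T$. The kernel of $\mathcal T$ has the form $k_1(y)k_2(m)e^{\kappa ym}$ with $\kappa>0$.

If $u_1,u_2>0$ and $u_2/u_1$ is nondecreasing, then so is $\mathcal Tu_2/\mathcal Tu_1$, a standard consequence of total positivity \cite{karlin}. Indeed, its derivative is $\kappa\Cov(m,u_2/u_1)\ge0$ under the law proportional to $k_2u_1e^{\kappa ym}$. The factor $e^{\delta(W-V)}$ is also nondecreasing. By induction $Z^W_s/Z^V_s$ is nondecreasing, which is the first claim.

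The kernel is jointly log-concave in $(y,m)$, and $e^{\delta W}$ is log-concave. By Pr\'ekopa's theorem $Z^W_s$ is log-concave, which is the second claim.

\emph{Coupling.} Let $(X_s)_{0\le s\le t}$ be the process started from $f_P(0)$ and weighted by $V$. By \eqref{eq:FK}, $X=X_t$ has the required law. Both $X_0$ and $q^V$ are bounded, so \eqref{eq:doob} gives $\E|X_{t_0}|\le K$.

Let $(Y_s)_{t_0\le s\le t}$ be the process started from $\pi$ and weighted by $W$, and put $Y=Y_t$. The stationary process is reversible and $W$ does not depend on time. Hence $Y_{t_0}$ and $Y_t$ both have density proportional to $\pi Z^W_{t_0}$. Its variance is at most $\eps\Gamma$ by the Brascamp--Lieb inequality. Integration by parts shows that its mean is $g+\Gamma\,\E q^W_{t_0}(Y)$, so $\E|Y_{t_0}|\le C$.

Drive both processes on $[t_0,t]$ with the same Brownian motion. Whenever $X_s>Y_s$, \eqref{eq:order} gives $q^V_s(X_s)\le q^W_s(Y_s)$, and so $\frac{d}{ds}(X_s-Y_s)\le-\eps(X_s-Y_s)$. This proves the first bound in \eqref{eq:comp}.

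\emph{The mean of $W$.} Let $\zeta(u)=\E_\pi\exp\int_0^uW(M_s)\,ds$, so that $\E W(Y)=(\ln\zeta)'(t-t_0)$. The Feynman--Kac semigroup is symmetric in $L^2(\pi)$. The Cauchy--Schwarz inequality therefore gives $\zeta(u+u')^2\le\zeta(2u)\zeta(2u')$, so $\ln\zeta$ is convex. By \eqref{eq:up} and $\pi(e^{I_P/\eps})=\sqrt2$,
\[
\ln\zeta(u)\le\ln\sqrt2+u\big[\sup(W-I_P)+\eps/2\big]\qquad(u\ge0).
\]
A convex function on $[0,\infty)$ that stays below a line has slope at most that of the line. This proves the last bound.
\end{proof}

\subsection*{C. Absence of overshoot}

For each policy we use a monotone version $R_P$ of the reward. If $R'(g)\ge0$, set $R_P(m)=\sup_{m'\le m}R(m')$. If $R'(g)<0$, first reflect the memory axis, $m\to-m$, in every argument concerning this policy. Then $R_P$ is concave and nondecreasing, $R_P\ge R$, and $R_P'=\max(R',0)$. Moreover $R_P=R$ wherever $R'\ge0$.

The definition of $U$ implies $\tanh[R(m)-U(P)]\le I_P(m)$ for all $m$. The same holds with $R_P$ in place of $R$, because $R_P(m)=R(m')$ for some $m'$ between $g$ and $m$, and then $I_P(m')\le I_P(m)$. On $\{I_P\le2\}$ the quantity $R_P-U(P)$ is bounded by $C$, and $\tanh'\ge c$ on bounded sets. Consequently,
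\begin{equation}\label{eq:gap}
\tanh[R_P(m)-U(P)-\delta]-I_P(m)\le-c\delta
\qquad\text{if }I_P(m)\le2,\ 0\le\delta\le1.
\end{equation}

\begin{lemma}\label{lem:ceil}
Eventually $\bar R(t)\le U_*+C\eps$.
\end{lemma}

\begin{proof}
Set $v=\eps\ell^2\max\Gamma$ and $\eta=v+\eps$, with $\eps$ small enough that $\eta\le1$. Call a number $r$ a \emph{ceiling} if the following holds eventually. For every $P$, a variable $X$ of law $f_P(t)/n_P(t)$ can be coupled to a variable $S$ with
\begin{equation}\label{eq:ceil}
\E S\le r,\qquad\Var S\le v,\qquad\E[R(X)-S]_+\le\eps.
\end{equation}
This notion involves only rewards, so reflections do not affect it. If $r$ is a ceiling, then $\bar R\le r+\eps$ eventually.

Whenever Lemma~\ref{lem:comp} applies to all policies with a common $t_0$, the choice $S=R_P(Y)$ eventually satisfies the last two conditions in \eqref{eq:ceil}. This is because $R_P$ is nondecreasing, $\ell$-Lipschitz and at least $R$. Only $\E S$ then remains to be estimated.

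\emph{A ceiling exists.} We have
\begin{equation}\label{eq:slope}
V_t'(m)=R'(m)\int\tanh'[R(m)-R(m')]\,F_t(dm'),
\end{equation}
so $V_t'\le R_P'$. Lemma~\ref{lem:comp} with $W=R_P$ and $t_0=0$ gives $\E S\le\sup(R_P-I_P)+\eps/2\le C$.

\emph{A ceiling bounds the slope.} Let $\theta(x)=\tanh x$ for $x\ge0$ and $\theta(x)=x$ for $x\le0$. This function is increasing and concave, with $\theta\le\tanh$ and $\theta'\ge\tanh'$. Also $|\theta''|\le1$, and $\theta''$ is 2-Lipschitz.

Let $r$ be a ceiling. For any $x$, the function $s\mapsto\theta'(x-s)$ is nondecreasing and 1-Lipschitz. Using \eqref{eq:ceil} and a Taylor expansion about $\E S$, we find
\[
\E\tanh'[x-R(X)]\le\E\theta'(x-S)+\eps\le\theta'(x-\E S)+v+\eps\le\theta'(x-r)+\eta.
\]
Average this over $\varphi_t$ and insert it in \eqref{eq:slope}. Eventually, for every $P$,
\[
V_t'\le W',\qquad\text{where }W=w(R_P-r),\quad w(x)=\theta(x)+\eta x.
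\]
Here we used $R_P=R$ where $R'\ge0$, and $V_t'\le0=W'$ elsewhere. The function $W$ is concave and satisfies the hypotheses of Lemma~\ref{lem:comp}.

\emph{The slope bound lowers the ceiling.} Suppose $r>U_*$, and put $\delta=\min(r-U_*,1)$. Since $r\ge U(P)\ge R(g)=R_P(g)$, we have $R_P-r\le\ell|m-g|\le C\sqrt{I_P}$.

Where $I_P\le2$, \eqref{eq:gap} gives $W-I_P\le-c\delta+C\eps$. Where $I_P>2$, we have $W-I_P\le1-I_P+C\eps\sqrt{I_P}\le-1/2$ for small $\eps$. Hence $\sup(W-I_P)\le-c\delta+C\eps$, with constants independent of $r$.

Apply Lemma~\ref{lem:comp} with this $W$, and take the new variable $S=R_P(Y)$. Since $|w''|\le1$,
\[
w(\E S-r)\le\E W(Y)+v/2\le-c_1\delta+C_1\eps,
\]
where $c_1,C_1$ do not depend on $r$ or $P$. If $\delta\ge2C_1\eps/c_1$, the right side is at most $-c_1\delta/2$. The function $w$ is negative only for $x<0$, where $w(x)=(1+\eta)x$. So $\E S\le r-c_1\delta/4$, and $r-c_1\delta/4$ is again a ceiling.

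Take $\eps$ so small that $2C_1\eps/c_1\le1$. As long as $r\ge U_*+2C_1\eps/c_1$, each repetition lowers the ceiling by at least $C_1\eps/2$. After finitely many steps we reach a ceiling below $U_*+2C_1\eps/c_1$.
\end{proof}

\subsection*{D. Proof of Theorem~\ref{th:main}}

\emph{Reported reward.} Let $P_*$ maximize $U$, and let $a$ attain the maximum in \eqref{eq:U} for $P_*$. Then $I_{P_*}(a)=\tanh[R(a)-U_*]$. The policies with $I_P(a)<I_{P_*}(a)+\eps$ form an open set of positive $\varphi_0$-measure. Exponentiate \eqref{eq:low}, integrate over this set, and use $\int n_P\,d\varphi_0=1$. This yields $\langle V(a)\rangle\le I_{P_*}(a)+C\eps$. By Lemma~\ref{lem:bal},
\begin{equation}\label{eq:floor}
\big\langle\tanh[R(a)-\bar R]\big\rangle\le\tanh[R(a)-U_*]+C\eps.
\end{equation}
Let $r_1=U_*+C\eps$ be the bound of Lemma~\ref{lem:ceil}. Eventually $-C\le\bar R\le r_1$, and therefore
\[
\tanh[R(a)-\bar R]-\tanh[R(a)-r_1]\ge c\,|r_1-\bar R|.
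\]
Together with \eqref{eq:floor}, this gives $\langle|r_1-\bar R|\rangle\le C\eps$, which proves \eqref{eq:t1}.

\emph{Growth rates.} Let $e_t=\sup_m|V_t(m)-\tanh[R(m)-U_*]|$. By \eqref{eq:t1} and \eqref{eq:bal}, $\langle e\rangle\le C\eps$. Since $V_t\le\gamma(P)+I_P+e_t$, Eqs.~\eqref{eq:FK} and \eqref{eq:up} give
\[
\ln n_P(t)\le[\gamma(P)+\eps/2]\,t+\int_0^te_s\,ds+K.
\]
For the lower bound, use \eqref{eq:low} with $a$ a maximizer in the definition of $\gamma(P)$. Such a point has $I_P(a)\le2$, so it lies in a fixed bounded interval. We obtain
\[
\ln n_P(t)\ge[\gamma(P)-C\eps]\,t-\int_0^te_s\,ds-K.
\]
These two bounds prove \eqref{eq:t2}.

\emph{Selected policies.} Use \eqref{eq:gap} and $R\le R_P$ where $I_P\le2$, and $\tanh\le1$ elsewhere. This gives $\gamma(P)\le-c\min[U_*-U(P),1]$. Since $U$ is bounded, $\gamma(P)\le-c[U_*-U(P)]$. By \eqref{eq:t2}, eventually $n_P(t)\le e^{(-c\delta+C\eps)t}$ for all $P$ with $U(P)\le U_*-\delta$. For $\delta\ge2C\eps/c$, integration over $\varphi_0$ gives the last assertion. \hfill$\square$

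\section*{II. Derivations for retained memories}

Here $R(m)=m$. We set $\lambda=1$ and measure the memory in units of $1/(2\alpha)$, so that
\[
p(m',m)=\frac{e^{m'}}{e^m+e^{m'}}.
\]
Solutions of Eq.~\eqref{eq:keep} are constructed as in the EM, and they satisfy $|\dot n_P|\le n_P$. By Gronwall's inequality, the exponential moments of $f_P$ are bounded on finite time intervals, uniformly in $P$. All estimates below, including the convergence of bounds on time averages, are therefore uniform in $P$.

\subsection*{A. The weighted count}

Define $y_P=f_P(e^m)$ and the probability measure $\nu_P=e^mf_P/y_P$. Let
\[
J_t\psi(m)=\int p(m',m)\,[\psi(m')-\psi(m)]\,F_t(dm').
\]
Because $e^{m'}p(m,m')=e^mp(m',m)$, teaching contributes $f_P(e^mJ_t\psi)$ to $\frac{d}{dt}f_P(e^m\psi)$. This vanishes for $\psi=1$, which is the conservation law. Adding the memory dynamics gives
\begin{align}
\frac{d}{dt}\ln y_P&=\eps\,[\,g+\eps\Gamma-\nu_P(m)\,],\label{eq:y}\\
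\frac{d}{dt}\nu_P(\psi)&=\nu_P(J_t\psi)+\nu_P(L_P\psi+2\eps^2\Gamma\psi')-\eps\Cov_{\nu_P}(m,\psi).\label{eq:nu}
\end{align}
It remains to show that $\ln(n_P/y_P)$ is bounded, and that $\nu_P(m)$ hardly depends on $P$.

\subsection*{B. Moment bounds}

Teaching does not change $F_t$, and $L_Pe^{km}\le\eps(C-e^{km})$ for each fixed $k$. Hence eventually $F_t(e^{km})\le C$ for $k=-1,2,4$. We also have
\begin{equation}\label{eq:minor}
p(m',m)\ge\frac{1}{(1+e^m)(1+e^{-m'})},\qquad\int\frac{F_t(dm')}{1+e^{-m'}}\ge c,
\end{equation}
the second by Jensen's inequality. It follows that $J_te^{2m}\le C-ce^m$ and $J_te^{-m}\le C-ce^{-m}$.

Take $\psi=e^{2m}$ in \eqref{eq:nu}. The covariance is nonnegative, so
\[
\frac{d}{dt}\nu_P(e^{2m})\le C-c\,\nu_P(e^m)-\eps\,\nu_P(e^{2m}).
\]
Thus $\langle\nu_P(e^m)\rangle\le C$, and eventually $\nu_P(e^{2m})\le C/\eps$. The latter implies $\nu_P(m)\le\frac12\ln(C/\eps)$.

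Next, $\nu_P(e^{-m})=n_P/y_P$ satisfies
\[
\frac{d}{dt}\nu_P(e^{-m})=\nu_P(J_te^{-m})-\nu_P(e^{-m})\frac{d}{dt}\ln y_P
\le C-\big[c-C\eps\ln(1/\eps)\big]\nu_P(e^{-m}).
\]
For small $\eps$, it is therefore eventually at most $C$. By Jensen's inequality it is also at least $\nu_P(e^{2m})^{-1/2}$. We conclude that
\begin{equation}\label{eq:mom}
\langle\nu_P(\cosh m)\rangle\le C,\qquad|\ln(n_P/y_P)|\le K\ \text{ eventually}.
\end{equation}

\subsection*{C. Proof of Theorem~\ref{th:keep}}

Fix $A,T\ge1$. Choose a smooth function $\psi$ with bounded derivatives such that $\psi(m)=m$ for $|m|\le A$ and $|\psi(m)|\le\min(|m|,2A)$. Then $|m-\psi(m)|\le C\cosh(m)/A$.

For large $t$, let $u_s$ solve $\partial_su_s+J_su_s=0$ on $[t-T,t]$ with $u_t=\psi$. This function does not depend on $P$. The operators $J_s$ are uniformly bounded on the space $C_b^2$ of functions with two bounded derivatives, so $\|u_s\|_{C_b^2}\le C_{A,T}$. Using $u_s$ as a test function in \eqref{eq:nu} gives
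\begin{equation}\label{eq:window}
|\nu_{P,t}(\psi)-\nu_{P,t-T}(u_{t-T})|\le C_{A,T}\,\eps\int_{t-T}^t\nu_{P,s}(\cosh m)\,ds.
\end{equation}
We claim that
\begin{equation}\label{eq:mix}
|u_{t-T}(m)-u_{t-T}(0)|\le CA\,(1+e^m)/\sqrt T.
\end{equation}
Note that $u_{t-T}(m)$ is the mean of $\psi$ at time $t$ for the jump process with generator $J_s$, started at $m$ at time $t-T$. Thus $|u_{t-T}|\le2A$, and the claim is immediate if $e^m>\sqrt T$.

Otherwise, couple two copies of this process, started at $m$ and at $0$. Both receive the same proposals $m'$, drawn from $F_s$ at unit rate, with the same uniform marks in $[0,1]$. A copy at $x$ accepts when the mark is below $p(m',x)$.

Since $F_s(e^{4m})\le C$, the probability that some proposal has $e^{m'}>\sqrt T$ is at most $C/T$. Outside this event, both copies stay in $\{e^x\le\sqrt T\}$. They then merge at any proposal whose mark is below $[(1+\sqrt T)(1+e^{-m'})]^{-1}$. By \eqref{eq:minor}, such proposals arrive at rate at least $c/\sqrt T$. The copies fail to merge with probability at most $C/T+e^{-c\sqrt T}\le C/\sqrt T$, which proves \eqref{eq:mix}.

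Put $\beta_t=u_{t-T}(0)$, which is independent of $P$. Equations \eqref{eq:mom}--\eqref{eq:mix} give
\[
\big\langle|\nu_P(m)-\beta|\big\rangle\le\frac CA+\frac{CA}{\sqrt T}+C_{A,T}\,\eps.
\]
Choose $A$ large, then $T$ large, then $\eps$ small, so that the right side and $\eps\max\Gamma$ are both at most $\delta/3$. Subtract \eqref{eq:y} for two policies and average over time. The term $\beta$ cancels, and \eqref{eq:mom} allows $y_P$ to be replaced by $n_P$. Restoring units gives \eqref{eq:t3}.

Finally, the set $\{g>\max g-\delta\}$ has positive $\varphi_0$-measure. At each time it therefore contains a policy $P'$ with $n_{P'}\le K$. Comparing with $P'$ in \eqref{eq:t3} shows that $n_P$ decays exponentially, uniformly on $\{g\le\max g-3\delta\}$. \hfill$\square$

\end{document}
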